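# Maximal Meaningful Segments Do Not Meet: Log-Concave and Finite-Valued Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

According to a principle of Desolneux, Moisan and Morel, two maximal meaningful structures of the same kind should not meet. They conjectured it for alignments in Bernoulli noise, and proved it for the large deviations approximation of the tail probability. We study it for exact probabilities and general noise, a segment being tested by comparing the sum of its values with a sum of independent, identically distributed variables. We prove that there is an absolute constant $\alpha_0>0$ such that, for every log-concave law on $\mathbb R$ or on $\mathbb Z$, the maximal segments of a line whose tail probability is at most $\alpha_0$ are disjoint. No condition is put on their lengths. The underlying result is a concavity property: at levels below $\alpha_0$, the upper quantiles of a log-concave random walk are concave in the number of steps (up to rounding in the lattice case). We also determine all the finitely supported laws for which the principle holds at small enough levels. They are those for which the gap between the two largest values divides all the other gaps. The proofs do not give a numerical value of $\alpha_0$.

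## 1 Introduction

The *a contrario* method [7], [8], [9] detects a structure in an image by showing that noise is unlikely to produce it. One chooses a background law $\mu$ for some measurement made at each pixel. A segment of length $l$ whose measurements add up to $k$ is then given the probability

$$P(k,l)=\mathbb P[X_1+\dots+X_l\geqslant k],$$

where the $X_j$ are independent with law $\mu$. The segment is meaningful if this probability is below a level $\alpha$, which is inversely proportional to the number of tests. One structure usually produces many meaningful segments. One therefore keeps only the *maximal* ones, which can be improved neither by shortening nor by extension.

**Disjointness principle.** This selection is useful if it reports each part of a line at most once. In [8], Desolneux, Moisan and Morel conjectured that, for Bernoulli laws, maximal segments never overlap. They related this to the concavity of the level lines of $P$, and proved that concavity for the Gaussian and large deviations approximations. For the binomial tail itself they obtained it asymptotically, when $l\to\infty$ and $k/l$ stays away from the mean and from 1. They also checked disjointness numerically for the precision $1/16$ and lengths up to 256.

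The principle makes sense for any measurement, such as a grey level, a gradient norm or an angular error. For which backgrounds is it true? Large deviations suggest that it always is. Indeed $-\ln P(k,l)$ is close to $l\,I(k/l)$, where $I$ is the Cramér transform of $\mu$, and this expression is convex in $(k,l)$. But the error made is typically of order $\ln l$, while the margin given by convexity between neighbouring lengths may be of order $|\ln P|/l^2$. Besides, a small value of $P$ does not force $l$ to be large. The suggestion is in fact wrong. As we shall see, the principle fails at arbitrarily small levels for every law with support $\{0,1,3\}$, and holds at small enough levels for every law with support $\{0,2,3\}$.

Our main result is that **a single level $\alpha_0>0$ works for all log-concave backgrounds**, continuous or discrete, and for all lengths (Theorems 1 and 2). This class contains the Bernoulli, Poisson, geometric, uniform, Gaussian, exponential and Rayleigh laws. The disjointness conjectured in [8] thus holds for meaningful segments in all large enough images, and the required size depends neither on the precision nor on the log-concave model. In particular, the model may be estimated from the image. Our second result is a necessary and sufficient condition for laws with finite support, the level being then allowed to depend on the law (Theorem 3).

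Two restrictions must be made clear. First, $\alpha_0$ is obtained by compactness, and we have no numerical lower bound for it. Second, we prove nothing about maximal segments of probability larger than $\alpha_0$, which the conjecture of [8] also covers. For general log-concave laws, such a restriction on the level is necessary (Section 7).

Several earlier works study how a tail depends on the number of terms. Proschan [16] proved that averages of symmetric log-concave variables become more peaked as this number grows, which concerns $P$ along lines through the origin. Karlin and Proschan [14] and Esary, Marshall and Proschan [10] obtained log-concavity in the number of terms for convolution powers of laws on the half-line. We shall use a strict form of their property. For the gamma and beta families, convexity properties in one parameter are due to Berg and Pedersen [4], Karp [15] and Askitis [1]. Gach and Hochgerner [11] study the convexity of extreme quantiles of log-normal sums with respect to the weights. We know of no earlier result giving the concavity of quantiles in the number of terms for general log-concave laws. Such a concavity is sometimes taken as a hypothesis, for instance for the demand bounds in the inventory model of Graves and Willems [12].

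The paper is organized in the following way. Section 2 gives the definitions, the main inequality and its consequences. Section 3 collects the properties of log-concave laws that we need. In Section 4 we show that a sequence of counterexamples must fall into one of three regimes, and in Section 5 we exclude each of them. Section 6 treats laws with finite support, and Section 7 discusses the hypotheses.

## 2 Maximal meaningful segments

### 2.1 Definitions

Let $\mathbb G$ be $\mathbb R$ or $\mathbb Z$. Densities and integrals on $\mathbb G$ refer to Lebesgue measure or to counting measure. A law on $\mathbb G$ is *log-concave* if it has a density $f$ such that $\{f>0\}$ is an interval of $\mathbb G$ on which $\ln f$ is concave. On $\mathbb R$ we take $f$ upper semicontinuous. Point masses are excluded throughout.

Let $X,X_1,X_2,\dots$ be independent with law $\mu$. We set $S_0=0$, $S_l=X_1+\dots+X_l$ and $P(k,l)=\mathbb P[S_l\geqslant k]$.

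A *line* is a finite sequence of observed values. Each value $x$ is assumed to lie in the support of $\mu$ and to satisfy $\mathbb P[X\geqslant x]>0$. A *segment* $A$ is a set of consecutive positions. If its length is $l$ and the sum of its values is $k$, we write $P(A)=P(k,l)$. This number is positive.

**Definition 1 (maximal meaningful segment [8])** *A segment $A$ is meaningful at level $\alpha$ if $P(A)\leqslant\alpha$. It is maximal if $P(B)\geqslant P(A)$ for all segments $B\subset A$, and $P(B)>P(A)$ for all segments $B\supsetneq A$.*

In an $N\times N$ image, the number of false alarms of $A$ is $N^4P(A)$. The $\varepsilon$-meaningful segments therefore correspond to $\alpha=\varepsilon/N^4$.

**Definition 2 (separating background)** *The law $\mu$ is separating at level $\alpha$ if, on every line, any two distinct maximal segments which are meaningful at level $\alpha$ are disjoint.*

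### 2.2 The chord inequality

**Theorem 1 (chord inequality)** *There is an absolute constant $\alpha_0\in(0,1)$ with the following property. Let $\mu$ be log-concave on $\mathbb G$. Let $0\leqslant l_1<l<l_2$ be integers, and let $k_1,k,k_2\in\mathbb G$ satisfy*

$$\frac{k-k_1}{l-l_1}\leqslant\frac{k_2-k}{l_2-l}.\tag{1}$$

*If $0<P(k,l)\leqslant\alpha_0$, then*

$$\min\big(P(k_1,l_1),P(k_2,l_2)\big)<P(k,l).\tag{2}$$

With $k$ as the vertical coordinate, (1) means that $(k,l)$ lies on or below the chord joining the two other points. We first draw the consequences of this theorem.

**Theorem 2 (maximal meaningful segments are disjoint)** *Every log-concave law on $\mathbb R$ or on $\mathbb Z$ is separating at level $\alpha_0$.*

**Proof :** Let $A\neq B$ be maximal and meaningful at level $\alpha_0$, and assume that they meet. By Definition 1, neither contains the other. Their lengths thus lie strictly between those of $A\cap B$ and $A\cup B$. Sums and lengths are additive, so the points $(k,l)$ of $A$ and $B$ have the same midpoint as those of $A\cap B$ and $A\cup B$. One of the first two, say that of $A$, then lies on or below the chord joining the last two. By (2), $P(A\cap B)<P(A)$ or $P(A\cup B)<P(A)$. Hence $A$ is not maximal. □

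The detection thresholds are given by the quantiles $q_\alpha(l)=\sup\{k\in\mathbb G:\ P(k,l)>\alpha\}$.

**Corollary 1 (concavity of the thresholds)** *Let $\mu$ be log-concave on $\mathbb G$ and $0<\alpha\leqslant\alpha_0$.*

1. *If $\mathbb G=\mathbb R$, then $q_\alpha(l-1)+q_\alpha(l+1)<2q_\alpha(l)$ for all $l\geqslant1$.*
2. *If $\mathbb G=\mathbb Z$, then on every range $0\leqslant l\leqslant l_{\max}$ the function $q_\alpha$ is the integer part of its least concave majorant.*

**Proof :** In the first case, $P(q_\alpha(l),l)$ equals $\alpha$ for $l\geqslant1$ and 1 for $l=0$. Three consecutive points of the graph do not satisfy (2), so they cannot satisfy (1).

If the second statement failed, some point $(q_\alpha(l)+1,l)$ would lie on or below a chord joining two points where $P>\alpha$. At this point $P\leqslant\alpha$. We also have $P>0$ there, because the condition $k\leqslant l\sup(\operatorname{supp}\mu)$ passes from the ends of the chord to the points below it. This contradicts (2). □

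**Remark :** Let $\mu$ be log-concave, and assume that the smallest value of $P(A)$ on a line of length $n$ is at most $\alpha_0$. By Theorem 1, it is attained at a vertex of the convex hull of the points $(k,l)$ of all the segments. A set containing these vertices can be computed in $O(n)$ operations [5]. The exactly most meaningful segment is thus found with $O(n)$ evaluations of $P$.

## 3 Properties of log-concave laws

Log-concavity is preserved by convolution, and by multiplication of the density by an exponential (see [17]). The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $ca\leqslant b\leqslant Ca$.

The *scale* of a variable with standard deviation $\sigma$ is $\sigma$ if $\mathbb G=\mathbb R$, and $\max(1,\sigma)$ if $\mathbb G=\mathbb Z$. We let $\widehat{\mathbb G}$ be $\mathbb R$ in the first case and $[-\pi,\pi]$ in the second.

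### 3.1 Uniform estimates

The next two lemmas are of a standard kind (compare [6], [17], [18]). We prove them because we need uniformity in both settings, including lattice laws of small variance.

**Lemma 1** *Let $Y$ be log-concave on $\mathbb G$, with density $f$, mode $x_0$, mean $m$, standard deviation $\sigma$ and scale $\tau$. Let $\varphi(\xi)=\mathbb Ee^{\mathrm i\xi(Y-m)}$. The following hold with absolute constants.*

- *(a) $f(x)\leqslant C\tau^{-1}e^{-c|x-m|/\tau}$.*
- *(b) If $m\in\mathbb G$, then $f(m+v)\geqslant c/\tau$ for $v\in\mathbb G\cap[0,c\tau]$.*
- *(c) If $\mathbb G=\mathbb Z$ and $\sigma<1/4$, then $f(x_0+j)\leqslant(C\sigma^2)^{|j|}$ for all $j$.*
- *(d) For complex $\zeta$ with $|\zeta|\leqslant c/\tau$, $\ \ln\mathbb Ee^{\zeta(Y-m)}=\frac12\sigma^2\zeta^2\big(1+O(\tau|\zeta|)\big)$.*
- *(e) For $\xi\in\widehat{\mathbb G}$, $\ |\varphi(\xi)|\leqslant e^{-c\min(1,\sigma^2\xi^2)}$ and $|\varphi(\xi)|\leqslant C/(\sigma|\xi|)$.*

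**Proof :** (a) Let $M=f(x_0)$, and choose $D\in\mathbb G$ between $e/M$ and $(e+1)/M$. The total mass being 1, we have $f(x_0\pm D)\leqslant M/e$. Log-concavity gives $f(x)\leqslant eMe^{-cM|x-x_0|}$, so that $|m-x_0|$ and $\tau$ are at most $C/M$. By Chebyshev's inequality, $3/4\leqslant\mathbb P[|Y-m|\leqslant2\sigma]\leqslant5M\tau$. Thus $M\asymp1/\tau$, and (a) follows.

(b) We first show that $f(m)\geqslant e^{-\sqrt2}M$. By symmetry we may assume $D=m-x_0>0$ and $f(m)=Me^{-aD}$ with $a>0$. Then $f\geqslant f(m)$ on $[x_0,m]$, and $f(m+v)\leqslant f(m)e^{-av}$ for $v\geqslant0$. Therefore

$$f(m)D^2/2\leqslant\mathbb E(m-Y)_+=\mathbb E(Y-m)_+\leqslant f(m)/a^2,$$

which gives $aD\leqslant\sqrt2$.

Now suppose that $f(m+v)<f(m)/e$ for some $v\in\mathbb G\cap(0,\tau)$. Then $\tau=\sigma$, and $f(m+x)\leqslant eMe^{-x/v}$ for $x\geqslant0$. Hence $\mathbb E|Y-m|\leqslant Cv^2/\tau$. By Hölder's inequality and (a), $\mathbb E|Y-m|\geqslant\sigma^3(\mathbb E(Y-m)^4)^{-1/2}\geqslant c\tau$. So $v\geqslant c\tau$.

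(c) For $\mathbb G=\mathbb Z$, let $\eta=\max f(x_0\pm1)$. Then $f(x_0+j)\leqslant M(\eta/M)^{|j|}$. If $Y'$ is an independent copy of $Y$, then $\sigma^2=\frac12\mathbb E(Y-Y')^2\geqslant M\eta$. When $\sigma<1/4$, Chebyshev's inequality gives $M\geqslant3/4$. This proves (c) with $C=2$.

(d) For $r\geqslant2$ we have $\mathbb E|Y-m|^r\leqslant C^rr!\,\sigma^2\tau^{r-2}$. This follows from (c), with $C=2$, when (c) applies. It follows from (a) otherwise. It remains to expand the exponential and the logarithm.

(e) The total variation of $f$ is $2M$. Integration or summation by parts gives $|\varphi(\xi)|\leqslant\pi M/|\xi|$, hence the second bound.

If $\mathbb G=\mathbb R$ or $M\leqslant1/4$, the interval $[2\pi M,4\pi M]$ lies in $\widehat{\mathbb G}$, and $|\varphi(\xi)|\leqslant1/2$ for $|\xi|\geqslant2\pi M$. For smaller $|\xi|$ we iterate the inequality $1-|\varphi(2\xi)|^2\leqslant4(1-|\varphi(\xi)|^2)$ and get $1-|\varphi(\xi)|^2\geqslant c\xi^2/M^2\geqslant c\sigma^2\xi^2$.

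If $\mathbb G=\mathbb Z$ and $M>1/4$, we use

$$1-|\varphi(\xi)|^2=\mathbb E\big[1-\cos\xi(Y-Y')\big]\geqslant2M\eta\,(1-\cos\xi).\tag{3}$$

It is enough to check that $\sigma^2\leqslant C\eta$. If $\eta\leqslant M/2$, this comes from $f(x_0+j)\leqslant M(\eta/M)^{|j|}$. Otherwise $\eta>1/8$ and $\sigma\leqslant C$. □

**Lemma 2** *Let $Y_n$ be log-concave on $\mathbb G$ with density $f_n$. Assume that $(Y_n-a_n)/s_n$ converges in law, with bounded means and with variances bounded away from $0$ and $\infty$. If $\mathbb G=\mathbb Z$, assume also that $s_n\to s_\infty\in(0,\infty]$.*

*Then the limit law is log-concave. It lives on a translate of $s_\infty^{-1}\mathbb Z$ if $\mathbb G=\mathbb Z$ and $s_\infty<\infty$, and on $\mathbb R$ otherwise. Let $h$ be $s_\infty$ times its mass function in the first case, and its density in the second. If $k_n\in\mathbb G$ and $(k_n-a_n)/s_n\to x$, then*

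$$\limsup s_nf_n(k_n)\leqslant h(x).$$

*If $x$ is the mean of the limit law, then $s_nf_n(k_n)\to h(x)$.*

**Proof :** In the first case, the lattices and the masses of their points converge, and the result is immediate.

In the second case, consider the concave functions $x\mapsto\ln(s_nf_n(a_n+s_nx))$, interpolated linearly if $\mathbb G=\mathbb Z$. By Lemma 1(a) they are bounded above by $C-c|x|$. Since the mass is 1, each of them is larger than $-C$ on some interval of length $c$. By Blaschke's selection theorem, their hypographs converge, along a subsequence, to that of an upper semicontinuous concave function whose domain has nonempty interior. This gives the upper limit at every point, and locally uniform convergence away from the endpoints of the domain. By dominated convergence the limit function is $\ln h$, whatever the subsequence. Finally, the mean is interior to the domain. □

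### 3.2 Sums of nonnegative variables

The non-strict form of the next inequality goes back to the total positivity results of [14] and [10]. We obtain strictness from the exchangeability of the summands.

**Lemma 3** *Let $Z\geqslant0$ be log-concave, on $\mathbb R$ or on a translate of a lattice. Let $h_j$ be the density or mass function of the sum of $j$ independent copies of $Z$. Let $x>0$ and $1\leqslant l_1<l<l_2$, with $h_{l_1}(x),h_l(x),h_{l_2}(x)>0$. Then*

$$\frac1{l-l_1}\ln\frac{h_{l_1}(x)}{h_l(x)}+\frac1{l_2-l}\ln\frac{h_{l_2}(x)}{h_l(x)}<0.$$

**Proof :** Let $r=\gcd(l-l_1,l_2-l)$. If $Z$ lives on $\omega+\kappa\mathbb Z$, the hypothesis forces $r\omega\in\kappa\mathbb Z$. The endpoints of the support of $h_j$ are linear in $j$, so $h_j(x)>0$ for $j=l_1,l_1+r,\dots,l_2$. It is enough to show that $h_{j-r}(x)h_{j+r}(x)<h_j(x)^2$ for the interior terms of this progression.

Let $G(y)=h_{j-r}(x-y)$, and let $Y,Y'$ be independent sums of $r$ copies of $Z$. Since $G$ is log-concave and $Y,Y'\geqslant0$,

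$$G(0)\,G(Y+Y')\leqslant G(Y)\,G(Y').$$

Taking expectations gives $h_{j-r}(x)h_{j+r}(x)\leqslant h_j(x)^2$. Suppose that equality holds. The displayed inequality is then an equality almost surely. By the symmetry between the summands,

$$\mathbb E[YG(Y)]=\frac{rx}{j}\,h_j(x),\qquad\mathbb E[YG(Y+Y')]=\frac{rx}{j+r}\,h_{j+r}(x).$$

Multiplying the almost sure equality by $Y$ and taking expectations, we get $rx/(j+r)=rx/j$. This is impossible since $x>0$. □

## 4 Asymptotic estimations of the tail

Suppose that Theorem 1 is false. There is then a sequence of log-concave laws, and of triples of points satisfying (1), such that

$$P(k,l)\to0\qquad\text{and}\qquad P(k_i,l_i)\geqslant P(k,l)>0\quad(i=1,2).$$

We omit the index of the sequence and pass to subsequences whenever convenient. In particular $\mathbb G$ is fixed. Statements are meant for large indices, and constants do not depend on the index.

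### 4.1 Change of measure

We use the exponential change of measure of Cramér, as in the work of Bahadur and Ranga Rao [2] and in saddlepoint approximations [13]. Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta X}$. The *tilted* law has the log-concave density $\tilde f(x)=e^{\theta x-\Lambda(\theta)}f(x)$. By Lemma 1(a), the interval where $\Lambda$ is finite is open. The tilted mean $\Lambda'(\theta)$ therefore takes all values interior to the convex hull of the support [3].

We first check that $k/l$ lies strictly between $\mathbb EX$ and $x^*=\sup(\operatorname{supp}\mu)$.

- If $k\leqslant l\,\mathbb EX$, then either $P(k,l)=1$, or $k/l$ is the tilted mean for some $\theta\leqslant0$. This tilted law is stochastically smaller than $\mu$, so Lemma 1(b), applied to the tilted $S_l$, gives $P(k,l)\geqslant c$. This is excluded.
- If $k\geqslant lx^*$, then $P(k,l)>0$ forces $\mathbb G=\mathbb Z$ and $k=lx^*$. Since $k_1\leqslant l_1x^*$, (1) gives $k_2\geqslant l_2x^*$. Thus $P(k_2,l_2)\leqslant f(x^*)^{l_2}<P(k,l)$, which is excluded too.

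We can thus fix $\theta>0$ such that the tilted mean is $m=k/l$. From now on, $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to this tilted law. So do the standard deviation $\sigma$, the scale $\tau$ and the centred characteristic function $\varphi$ of $X$, and the density $d_j$ and scale $s_j$ of $S_j$. We write $s=s_l$. For $x\in\mathbb G$,

$$P(x,j)=e^{-\theta x+j\Lambda(\theta)}g(x,j),\qquad g(x,j)=\tilde{\mathbb E}\big[e^{-\theta(S_j-x)};\,S_j\geqslant x\big].\tag{4}$$

For $j\geqslant1$ we have $g(x,j)=\int_{v\geqslant0}e^{-\theta v}d_j(x+v)\,dv$. We set

$$\psi(\lambda)=\ln\tilde{\mathbb E}e^{-\lambda(X-m)},\qquad H=\theta k-l\Lambda(\theta)=l\psi(\theta),\qquad R=\frac H{\theta s},\qquad w=\int_{v\geqslant0}e^{-\theta v}dv\geqslant\frac1\theta.$$

The two outer points are described by

$$u_i=\frac{l_i-l}{l},\qquad y_i=\frac{k_i-l_im}{s},\qquad L_i=\ln\frac{g(k_i,l_i)}{g(k,l)}.$$

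Notice that $-1\leqslant u_1<0<u_2$ and $|u_i|\geqslant1/l$. Condition (1) and the inequalities $P(k_i,l_i)\geqslant P(k,l)$ become

$$\frac{y_1}{|u_1|}+\frac{y_2}{u_2}\geqslant0,\tag{5}$$

$$Hu_i+\theta sy_i\leqslant L_i\qquad(i=1,2).\tag{6}$$

Dividing (6) by $|u_i|$ and adding, we get

$$\frac{L_1}{|u_1|}+\frac{L_2}{u_2}\geqslant0.\tag{7}$$

### 4.2 Orders of magnitude

**Lemma 4** *We have $H\to\infty$, $\ \theta s\geqslant\min(\sqrt H,cs/\tau)\geqslant c$, and $g(k,l)\geqslant cw/s$. If $s^2=l\sigma^2$, then $R\geqslant c\min(\theta s,s/\tau)$.*

**Proof :** By Lemma 1(d), $\sigma^2\lambda^2/4\leqslant\psi(\lambda)\leqslant\sigma^2\lambda^2$ for $|\lambda|\leqslant c/\tau$. As $\psi$ is convex and $\psi(0)=0$, we get $H\geqslant cl\sigma^2\theta\min(\theta,1/\tau)$. This is the bound on $R$. Lemma 1(b), applied to $S_l$, gives

$$g(k,l)\geqslant\frac cs\int_{[0,cs]}e^{-\theta v}dv\geqslant\frac{cw}s\big(1-e^{-c\theta s}\big).$$

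Suppose that $H$ is bounded. If $s^2=l\sigma^2$, the bound on $R$ and $s\geqslant\tau$ show that $\theta s$ is bounded, and then $g(k,l)\geqslant c$. Otherwise $\mathbb G=\mathbb Z$ and $s=1$, and $g(k,l)\geqslant d_l(k)\geqslant c$. In both cases $P(k,l)=e^{-H}g(k,l)$ does not tend to 0. Hence $H\to\infty$.

Finally, either $\theta>c/\tau$ or $H\leqslant\theta^2s^2$. This gives the bound on $\theta s$, and then the bound on $g(k,l)$. □

**Lemma 5** *We have $L_2\leqslant C$ and $L_2\leqslant C+cy_2+Cu_2$. If $y_1>0$, then $l_1\geqslant1$ and*

$$L_1\leqslant C+\ln r-c\,r\,y_1,\qquad\text{where } r=s/s_{l_1}\in[1,\sqrt l\,].$$

**Proof :** Let $a\geqslant0$ be a small enough constant. By Lemma 4 we may assume $a/s\leqslant\theta/2$, so that $\int_{v\geqslant0}e^{-(\theta-a/s)v}dv\leqslant2w$. Lemma 1(a) for $S_l$ then gives $g(x,l)\leqslant C(w/s)e^{a(x-k)/s}$ for all $x\in\mathbb G$. Consequently

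$$g(k_2,l_2)=\tilde{\mathbb E}\,g(k_2-S_{l_2-l},\,l)\leqslant\frac{Cw}s\,e^{ay_2+(l_2-l)\psi(a/s)}\leqslant\frac{Cw}s\,e^{ay_2+a^2u_2}.$$

We take $a=0$, then $a=c$, and use $g(k,l)\geqslant cw/s$.

If $y_1>0$ and $l_1=0$, then $k_1>0$ and $P(k_1,0)=0$, which is excluded. The last bound follows from $g(k_1,l_1)\leqslant w\sup_{x\geqslant k_1}d_{l_1}(x)$ and Lemma 1(a) for $S_{l_1}$. □

### 4.3 The three regimes

Along a subsequence, one of the following holds.

- **Gaussian regime:** $s/\tau\to\infty$.
- **Short segments:** $l$ is constant and $\sigma\asymp\tau\asymp s$.
- **Poisson regime:** $\mathbb G=\mathbb Z$, $\sigma\to0$ and $l\sigma^2$ is bounded.

Indeed, assume that $s/\tau$ is bounded. If $\sigma\geqslant c\tau$, then $\sqrt l\leqslant s/\sigma$ is bounded. If $\sigma/\tau\to0$, then $\mathbb G=\mathbb Z$ and $\tau=1$.

## 5 Proof of Theorem 1

### 5.1 The Gaussian regime

Here $l\to\infty$ and $s^2=l\sigma^2$. By Lemma 4, $\theta s\to\infty$ and $R\to\infty$. A local limit theorem would not be accurate enough to compare neighbouring lengths. We use instead a smooth interpolation of $g$ with an exponentially small error.

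*Step 1: interpolation.* Let $W(\xi)=w^{-1}\int_{v\geqslant0}e^{-(\theta+\mathrm i\xi)v}dv$. This equals $\theta/(\theta+\mathrm i\xi)$ or $(1-e^{-\theta})/(1-e^{-\theta-\mathrm i\xi})$. In both cases $|W|\leqslant1$ and $|W(\xi)-1|\leqslant|\xi|/\theta$. For an integer $j=l(1+u)\geqslant2$ and $x=jm+sy\in\mathbb G$, Fourier inversion gives

$$\frac sw\,g(x,j)=\frac s{2\pi}\int_{\widehat{\mathbb G}}\varphi(\xi)^je^{-\mathrm i\xi sy}\,W(\xi)\,d\xi.\tag{8}$$

By Lemma 1(e), the part $|\xi|>1/\sigma$ contributes at most $C\sqrt l\,e^{-cj}$. On the remaining set $T$ we have $|\varphi(\xi)-1|\leqslant\sigma^2\xi^2/2\leqslant1/2$, so the principal logarithm of $\varphi$ is defined there. For real $u\in[-\frac12,\frac12]$ and real $y$, set

$$\Phi(u,y)=\frac1{2\pi}\int_{sT}\exp\big((1+u)\,l\ln\varphi(t/s)-\mathrm ity\big)\,W(t/s)\,dt.$$

This function is real by symmetry. On $sT$, the quantity $l\ln\varphi(t/s)$ has modulus at most $t^2$ and real part at most $-ct^2$. For fixed $t$ it tends to $-t^2/2$ by Lemma 1(d). Moreover $W(t/s)\to1$, and the sets $sT$ exhaust $\mathbb R$. By dominated convergence,

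$$\Phi(u,y)\longrightarrow\frac1{\sqrt{2\pi(1+u)}}\exp\Big(-\frac{y^2}{2(1+u)}\Big)$$

together with its derivatives of order at most 2, uniformly for $|u|\leqslant1/2$ and bounded $y$. As long as $|u_i|\leqslant1/2$ and $y_i$ is bounded, we therefore have

$$L_i=\ln\Phi(u_i,y_i)-\ln\Phi(0,0)+O(e^{-cl}).\tag{9}$$

Since $|u_i|\geqslant1/l$, the error term is $o(u_i^2)$. Let $(\beta,\gamma)$ be the gradient of $\ln\Phi$ at the origin. It tends to $(-1/2,0)$.

*Step 2: the chord is steep.* We have $L_2\leqslant C(u_2+|y_2|)$. This follows from (9) if $u_2\leqslant1/2$ and $|y_2|\leqslant1$, and from $L_2\leqslant C$ otherwise. As $H$ and $\theta s$ tend to infinity, (6) forces $y_2<0$ and

$$\frac{|y_2|}{u_2}\geqslant\frac{H-C}{\theta s+C}\sim R\to\infty.$$

By (5), $y_1/|u_1|\to+\infty$ as well. Thus $y_2<0<y_1$ and $u_i=o(|y_i|)$.

*Step 3: both points lie below the tangent plane.* We claim that

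$$L_i<\beta u_i+\gamma y_i\qquad(i=1,2).\tag{10}$$

If $y_i$ is bounded, then $u_i\to0$, and Taylor's formula in (9) gives

$$L_i=\beta u_i+\gamma y_i-\big(\tfrac12+o(1)\big)y_i^2.$$

If $|y_i|\to\infty$, Lemma 5 gives $L_i\leqslant-c|y_i|$, whereas $\beta u_i+\gamma y_i=o(|y_i|)$. This proves (10).

From (6) and (10), $(H-\beta)u_i+(\theta s-\gamma)y_i<0$ for $i=1,2$. We divide by $|u_i|$ and add. Since $\theta s-\gamma>0$, the result contradicts (5).

### 5.2 Short segments

We may assume that $l_1$ is constant too. No central limit theorem is available here. We shall see instead that, after a suitable translation, the tilted variable becomes nonnegative in the limit.

*Step 1: $R$ is bounded.* Since $Hu_2\to\infty$ and $L_2\leqslant C$, (6) gives $y_2\leqslant-Ru_2/2$. By (5), $y_1\geqslant R/(2l)$. Lemma 5 gives $l_1\geqslant1$ and $L_1\leqslant C-cy_1$, while (7) gives $L_1\geqslant-C$. So $R$ is bounded. We may assume $R\to R_\infty$, and we have $\theta s=H/R\to\infty$.

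*Step 2: the limit law.* Let

$$Z=\frac{X-m}s+\frac Rl.$$

By the definition of $R$, $\tilde{\mathbb E}e^{-\theta sZ}=1$. Hence $\tilde{\mathbb P}[Z\leqslant-\delta]\leqslant e^{-\theta s\delta}\to0$ for each $\delta>0$. By Lemma 1(a), we may assume that $Z$ converges in law, with its moments, to a variable $Z_\infty$. This variable is nonnegative, not constant, and log-concave by Lemma 2. Its mean is $R_\infty/l$, so $R_\infty>0$. Let $h_j$ be the function given by Lemma 2 for the sum of $j$ copies of $Z$.

The value $k$ of $S_l$ corresponds to the value $R$ of the sum of $l$ copies of $Z$. The value $k_i$ of $S_{l_i}$ corresponds to $x_i=y_i+R(1+u_i)$. Inequalities (6) and (5) read

$$\theta s(x_i-R)\leqslant L_i\leqslant C,\qquad\frac{x_1-R}{|u_1|}+\frac{x_2-R}{u_2}\geqslant0.$$

It follows that $x_2\leqslant R+o(1)$ and $x_1\to R_\infty$. If $l_2$ is bounded, then $x_2\to R_\infty$ too.

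Now $(s/w)g(x,j)$ is the expectation of $s\,d_j(x+V)$, where $V\geqslant0$ has density $e^{-\theta v}/w$. The functions $s\,d_j$ are uniformly bounded, and $V/s\to0$ in probability. By Lemma 2, $(s/w)g(k,l)\to h_l(R_\infty)$, and this limit is positive by Lemma 4. In the same way, whenever $l_i$ is constant,

$$\limsup L_i\leqslant\ln\frac{h_{l_i}(R_\infty)}{h_l(R_\infty)}.\tag{11}$$

*Step 3: $l_2$ is bounded.* We may take $l_2$ constant. By (7) and (11), the numbers $h_{l_i}(R_\infty)$ are positive and violate the inequality of Lemma 3.

*Step 4: $l_2\to\infty$.* Fix $a>0$. For $x\in\mathbb G$ and $z=(x-m)/s+R/l$, we have the two bounds

$$g(x,1)\leqslant Cw/s\qquad\text{and}\qquad g(x,1)\leqslant\tilde{\mathbb E}e^{-\theta(X-x)}=e^{\theta sz}.$$

We take their geometric mean, with weight $a/(\theta s)$ on the second. Since $(s/w)^{a/(\theta s)}\leqslant(\theta s)^{a/(\theta s)}\to1$, we get $g(x,1)\leqslant C(w/s)e^{az}$. Using $g(k_2,l_2)=\tilde{\mathbb E}\,g(k_2-S_{l_2-1},1)$, we deduce

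$$L_2\leqslant C+ax_2+(l_2-1)\ln\tilde{\mathbb E}e^{-aZ}.$$

By Jensen's inequality $\tilde{\mathbb E}e^{-2aZ}\leqslant1$, so $\tilde{\mathbb E}e^{-aZ}\to\mathbb Ee^{-aZ_\infty}$. As $a$ is arbitrary,

$$\limsup\frac{L_2}{l_2-l}\leqslant\ln p_0,\qquad\text{where } p_0=\mathbb P[Z_\infty=0].$$

Together with (7) and (11), this yields $h_l(R_\infty)\leqslant h_{l_1}(R_\infty)\,p_0^{\,l-l_1}$. In particular $p_0>0$, so $Z_\infty$ is a lattice variable. The inequality then says that, when $l$ copies of $Z_\infty$ add up to $R_\infty$, the last $l-l_1$ of them vanish almost surely. By symmetry all of them vanish, which contradicts $R_\infty>0$.

### 5.3 The Poisson regime

*Step 1: the limit process.* We translate $X$ by an integer so that the mode of $\tilde f$ is 0, and we translate $k,k_1,k_2$ accordingly. By Lemma 1(c), we may assume that $l\tilde f(\pm1)\to\lambda_\pm\in[0,\infty)$, and then

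$$K(\zeta):=l\ln\tilde{\mathbb E}e^{\zeta X}\longrightarrow K_\infty(\zeta)=\lambda_+(e^\zeta-1)+\lambda_-(e^{-\zeta}-1)$$

locally uniformly on $\mathbb C$. The integer $k=K'(0)$ is thus constant and equal to $\lambda_+-\lambda_-$.

Let $b=K(-\theta)$, so that $H=\theta k+b$. Since $H\to\infty$, we have $\theta\to\infty$. We also have $b\geqslant l\ln\tilde{\mathbb P}[X\leqslant0]\geqslant-C$. By convexity, $b/\theta\geqslant K(-a)/a$ for each fixed $a>0$. Therefore

$$\lambda_->0\quad\Longrightarrow\quad b/\theta\to\infty.\tag{12}$$

For $j\in\mathbb Z$ and $t\geqslant0$, define

$$\Phi_j(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{tK(\mathrm i\xi)-\mathrm ij\xi}}{1-e^{-\theta-\mathrm i\xi}}\,d\xi.$$

Then $g(j,lt)=\Phi_j(t)$ whenever $lt$ is an integer. For fixed $j$, $\Phi_j$ converges with its derivatives, locally uniformly on $[0,\infty)$, to

$$D_j(t)=\mathbb P[N_+(t)-N_-(t)=j],$$

where $N_\pm$ are independent Poisson processes with rates $\lambda_\pm$.

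Put $\delta_i=k_i-k$ and $t_i=1+u_i$. Since $g\leqslant1$ and $g(k,l)\geqslant c$, inequalities (5) and (6) read

$$\frac{\delta_1}{|u_1|}+\frac{\delta_2}{u_2}\geqslant0,\qquad\theta\delta_i+bu_i\leqslant L_i\leqslant C.\tag{13}$$

For $\zeta\geqslant-\theta$ we have $g(x,j)\leqslant\tilde{\mathbb E}e^{\zeta(S_j-x)}$. Hence, for each fixed real $\zeta$,

$$L_i\leqslant C-\zeta k_i+t_iK(\zeta).\tag{14}$$

*Step 2: the case $\delta_2<0$.* By (13), $\delta_1\geqslant1$, $b\geqslant\theta-C$, and

$$\frac{\theta-C}b\leqslant\frac{|u_1|}{\delta_1}\leqslant\frac{u_2}{|\delta_2|}\leqslant\frac{\theta+C}b.$$

We may assume $\theta/b\to\rho\in[0,1]$. By (12), $\rho\lambda_-=0$. Inequality (7) becomes

$$\frac{L_1}{\delta_1}+(1+o(1))\frac{L_2}{|\delta_2|}\geqslant0.$$

Both terms are bounded above, so both are bounded below.

If $\delta_1\to\infty$, then (14) gives $\limsup L_1/\delta_1\leqslant-a$ for every $a>0$. If $\delta_2\to-\infty$, it gives $\limsup L_2/|\delta_2|\leqslant-a+\rho K_\infty(-a)\leqslant-a$ for every $a>0$. Both are impossible, and we may take $\delta_1,\delta_2$ constant.

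Then $t_i\to1-\rho\delta_i$. The function $\chi(\delta)=\ln D_{k+\delta}(1-\rho\delta)$ is finite at $\delta_2$, $0$ and $\delta_1$, and

$$\frac{\chi(\delta_1)-\chi(0)}{\delta_1}+\frac{\chi(\delta_2)-\chi(0)}{|\delta_2|}\geqslant0.$$

We obtain a contradiction by showing that $\chi$ is strictly concave on the integers of $[\delta_2,\delta_1]$. Its finiteness excludes $\lambda_+=\lambda_-=0$.

- If $\rho=0$, the sequence $j\mapsto D_j(1)$ is a Poisson law, a reflected Poisson law, or the convolution of one of each. Poisson laws are strictly log-concave on their support. Convolution preserves this property, by the Cauchy–Binet formula.
- If $\rho>0$, then $\lambda_-=0$, $\lambda_+=k\geqslant1$, and $[\delta_2,\delta_1]\subset[-k,1/\rho)$. On this interval,
$$\chi(\delta)=(k+\delta)\ln\big(k(1-\rho\delta)\big)-k(1-\rho\delta)-\ln\Gamma(k+\delta+1),$$
$$\chi''(\delta)=-\frac{2\rho}{1-\rho\delta}-\frac{(k+\delta)\rho^2}{(1-\rho\delta)^2}-(\ln\Gamma)''(k+\delta+1)<0.$$

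*Step 3: the case $\delta_2\geqslant0$.* We first show that $b$ is bounded. If $\delta_2\geqslant1$, then (13) gives

$$(\theta-C)\delta_2\leqslant-bu_2\leqslant Cu_2,$$

so $b<0$. If $\delta_2=0$, then $bu_2\leqslant L_2\leqslant Cu_2$, because $L_2\leqslant C$ and $\Phi_k'$ is bounded on $[1,2]$. In both cases $b$ is bounded and $\delta_2/u_2\to0$.

We may assume $b\to b_\infty$. By (12), $\lambda_-=0$. Since $H\to\infty$, we have $k=\lambda_+\geqslant1$. Moreover (13) gives $-o(1)\leqslant\delta_1\leqslant C/\theta$, so $\delta_1=0$.

Let $F(t)=-bt+\ln\Phi_k(t)$. On compact subsets of $(0,\infty)$, $F$ converges with two derivatives to

$$k\ln t-(k+b_\infty)\,t+\text{constant}.$$

By (13), $F(t_1)\geqslant F(1)$. Thus $\Phi_k(t_1)\geqslant c$, and since $D_k(0)=0$, we get $t_1\geqslant c$.

If $t_2$ is bounded, then $\delta_2=0$ and $F(t_2)\geqslant F(1)$. This is impossible, because $F''<0$ on $[t_1,t_2]$.

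If $t_2\to\infty$, then (13) and (14), with $\zeta=-1$, give $(\theta-1)\delta_2+bu_2\leqslant C+t_2K(-1)$. Hence $b_\infty\leqslant K_\infty(-1)<0$. It follows that $F'>0$ on $[t_1,1]$, which contradicts $F(t_1)\geqslant F(1)$.

None of the three regimes can occur, and Theorem 1 is proved. □

## 6 Backgrounds with finitely many values

A background read from the histogram of an image has finite support, and need not be log-concave. For such laws, the validity of the principle at small levels depends only on the support.

**Theorem 3 (finite-valued backgrounds)** *Let $\mu$ be a law on $\mathbb R$ with finite support, and let $a>a'$ be its two largest values. Then $\mu$ is separating at some level $\alpha(\mu)>0$ if and only if its support is contained in $a+(a-a')\mathbb Z$.*

This applies, for instance, to any law on a finite set of integers whose two largest values are consecutive. For the proof, we reduce to $a=0$ and $a'=-1$ by an increasing affine map, and we write $p=\mu(\{0\})$. Constants may now depend on $\mu$.

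### 6.1 Sufficient condition

Assume that the support lies in $\mathbb Z$. By the proof of Theorem 2, it is enough to prove the chord inequality at some positive level. Suppose that it fails, and take a sequence as in Section 4, with $\mu$ fixed.

Since $P(k,l)\geqslant p^l$, we have $l\to\infty$. By the central limit theorem, $k>l\,\mathbb EX$. The case $k=0$ is excluded as in Section 4.1. So $\theta>0$ is well defined, and the regime of short segments does not occur.

Sections 4.2, 5.1 and 5.3 use log-concavity only through Lemma 1: properties (c), (d), (e) for the tilted $X$, property (a) for its sums $S_j$, and property (b) for $S_l$. We check these directly.

*Properties (c), (d), (e).* Uniformly for $\theta\geqslant-1$,

$$\tilde f(0)\asymp1,\qquad\tilde f(-1)\asymp\sigma^2\asymp e^{-\theta},\qquad\tilde f(-j)\leqslant Ce^{-j\theta}.$$

This gives (c) with $x_0=0$, which is the mode when $\sigma\to0$. Property (d) holds because $X$ is bounded. Property (e) follows, as in (3), from $1-|\varphi(\xi)|^2\geqslant2\tilde f(0)\tilde f(-1)(1-\cos\xi)$ and $\sigma\leqslant C$.

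*Property (a).* Fourier inversion and (e) give $\sup d_j\leqslant C/s_j$. We apply this bound to the law tilted by $\theta+\lambda$, with $\lambda=\pm c/s_j$, whose variance is comparable to $\sigma^2$. Coming back to the tilt $\theta$ and using (d), we get

$$d_j(x)\leqslant\frac C{s_j}\,e^{-\lambda(x-jm)+j\psi(-\lambda)}\leqslant\frac C{s_j}\,e^{-\lambda(x-jm)}.$$

The two signs of $\lambda$ give (a).

*Property (b).* If $l\sigma^2\to\infty$, we repeat Step 1 of Section 5.1 with $W$ replaced by 1, which uses only (d) and (e). It shows that $s\,d_l(k+v)\geqslant c$ for integers $|v|\leqslant s$. If $l\sigma^2$ is bounded, then $\sigma\to0$. By (c), along a subsequence, $k$ is constant and $-S_l$ converges in law to a Poisson variable with mean $-k$. Thus $d_l(k)\geqslant c$, which is (b) since $s$ is bounded.

The contradictions of Sections 5.1 and 5.3 therefore apply. □

### 6.2 Necessary condition

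Assume that the support contains a point $-r$, where $r>1$ is not an integer. Let $\nu\geqslant1$ be the largest integer such that $\nu(r-\lfloor r\rfloor)<1$. Then

$$\lfloor(\nu+1)r\rfloor=\lfloor\nu r\rfloor+\lfloor r\rfloor+1.$$

For fixed real $x\geqslant0$, the event $S_l\geqslant-x$ allows at most $\lfloor x\rfloor$ nonzero terms. It occurs if exactly $\lfloor x\rfloor$ terms equal $-1$ and the others vanish. Hence

$$P(-x,l)\asymp p^l\,l^{\lfloor x\rfloor}\qquad\text{as } l\to\infty.$$

Also $P(-x,l)\geqslant p^l$, and $P(-x,l)$ is nonincreasing in $l$.

For large $n$, choose integers $n_1,n_2=O(\ln n)$ with $p^{n_1}\asymp n^{-\lfloor\nu r\rfloor-1/3}$ and $p^{n_2}\asymp n^{-\lfloor r\rfloor-1/3}$. Consider the line made of five blocks

$$\underbrace{0,\dots,0}_{n_1},\ \underbrace{-r,\dots,-r}_{\nu},\ \underbrace{0,\dots,0}_{n},\ -r,\ \underbrace{0,\dots,0}_{n_2}.$$

Let $A$ consist of the first three blocks, and $B$ of the last three. Then

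$$P(A)\asymp P(B)\asymp p^nn^{-1/3},\qquad P(A\cup B)\asymp p^nn^{1/3}.$$

We check that $A$ and $B$ are maximal when $n$ is large.

A subsegment of $A$ which contains all its nonzero values has the same sum and is not longer, so its probability is at least $P(A)$. Any other subsegment has length at most $n+\nu$, so its probability is at least $p^{n+\nu}>P(A)$. The same argument applies to $B$.

A segment which strictly contains $A$ or $B$, and contains all the nonzero values of the line, has probability at least $P(A\cup B)$. The only other extensions are obtained by adding to $B$ a part of the second block. Their probability is at least $P(-2r,|B|+\nu)\geqslant c\,p^nn^{2/3}$.

So $A$ and $B$ are maximal and overlap, and their probabilities tend to 0. The law $\mu$ is separating at no level, and Theorem 3 is proved. □

## 7 About the hypotheses

Two examples on a line of three points show that neither hypothesis of Theorem 2 can be dropped.

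**The level must be small.** Let $\mu$ be uniform on $[0,1]$, and consider the line $(0.55,\ 0.75,\ 0.55)$. The single points have probabilities $0.45$, $0.25$ and $0.45$. The two segments of length 2 have probability $0.7^2/2=0.245$. The whole line has probability

$$\frac{1.15^3-3\cdot0.15^3}{6}>0.251.$$

Both segments of length 2 are thus maximal, and they meet. Any admissible constant therefore satisfies $\alpha_0<0.245$.

**Unimodality is not enough.** Consider the law on $\{0,\dots,6\}$ with $f(1)=\delta$ and $f(2)=\dots=f(6)=\delta^2$. For small $\delta$ its mass function is nonincreasing. On the line $(1,1,1)$, as $\delta\to0$,

$$P(1,1)\sim\delta,\qquad P(2,2)\sim11\,\delta^2,\qquad P(3,3)\sim12\,\delta^2.$$

Again both segments of length 2 are maximal. Hence no absolute level exists for unimodal laws, and the level in Theorem 3 must depend on the weights of $\mu$, not only on its support.

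**Remark :** The best value of $\alpha_0$ remains to be found. An explicit lower bound would tell from which image size Theorem 2 applies.
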